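# The sparsity test for multivariate Hawkes processes with singular information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotz tests for the absence of interactions in a marked Hawkes process by summing $n$ independent trajectories. He obtains a chi-bar-square limit for the likelihood ratio when the mean intensity identifies the parameter and the asymptotic information is non-singular. We find the limit without either hypothesis. It contains a new term, an Itô integral of a Gaussian Volterra process, produced by interactions that change the fluctuations of the process but not its mean. The result covers Lotz's bivariate price model, whose information is singular and whose limit differs from the mixture used for it. It also shows that no critical value depending only on the number of tested coefficients is valid in general. We characterise the alternatives that can be detected from the summed process. For affine models, we show that a valid and consistent chi-bar-square test is recovered by summing within batches, however slowly the number of batches grows.

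## 1. Introduction

### 1.1. Motivation

In a linear multivariate Hawkes process, coordinate $l$ influences coordinate $k$ exactly when the adjacency coefficient $\alpha_{kl}$ is positive. Lotz [14] tests whether a group of these coefficients vanishes, given $n$ independent trajectories on a fixed window. Their sum is a Hawkes process with the same kernel and a baseline multiplied by $n$, which is the regime of Chen and Hall [5]. Theorem 1 of [14] states that the likelihood ratio statistic $\Lambda_n$ of the sum converges to a difference of squared distances from a Gaussian vector to two cones.

That theorem needs the mean intensity to determine the parameter, with non-singular information. This is much stronger than identifiability of the process. If two coordinates have the same mean intensity, excitation can be moved from one to the other without changing any mean. The law changes, but the information in that direction stays bounded as $n$ grows. This happens in the bivariate model of [14, Section 4.2].

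The closest general results on non-regular likelihood ratios are those of Andrews [2], Liu and Shao [12], and Ekvall, Hössjer, Bottai and Albin [8]. Between them they allow boundary points, unidentified nuisance parameters and singular information. Their limits for likelihoods are built from a Gaussian score and deterministic information, whereas the information left in the situation above is random. Other likelihood tests for marked Hawkes processes are collected in [4].

Three further works are related. Xu et al. [22] show that superposing identically distributed Hawkes sequences worsens a risk bound. Gao and Zhu [9] obtain Gaussian fluctuations for large baselines. Delattre and Fournier [6] use fluctuations, in a different regime, to estimate a parameter that the mean-field limit does not identify. To our knowledge, the limit of $\Lambda_n$ in the degenerate case has not been determined.

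### 1.2. Contribution and organisation of the paper

Section 2 sets out the model and Section 3 states the results. The main one, Theorem 1, gives the limit of $\Lambda_n$ under the null and under contiguous alternatives. It contains the limit theorem of [14]. Subject to basic regularity, it also applies to every analytic model on a compact semianalytic parameter set, with no condition of identifiability, rank or stability.

Theorem 2 shows that an alternative is consistently detectable from the sum if and only if no null parameter has the same mean intensity. Theorem 3 removes this obstruction in affine models by partial aggregation. Section 4 computes the limit in two examples.

The proofs are in Sections 5 to 8 and the Appendix. They start from the exact decomposition
$$\lambda^{(n)}(\theta)-\lambda^{(n)}(\theta_0)=nD(\theta)+\sqrt n\,\xi_{n,\theta},$$
where $D$ is deterministic and $\xi_{n,\theta}$ is of order one. In the regular case the second term is negligible near the maximiser. On the zero set of $D$ it is the only term. We therefore expand the likelihood around the whole zero set and keep both terms.

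## 2. Model and assumptions

### 2.1. Setting and notation

Fix $T>0$. An event has a type $e=(l,x)\in E=\{1,\dots,K\}\times\mathcal X$, made of a coordinate $l$ and a Euclidean mark $x$ with law $F_l$. Put $F=\sum_l\delta_l\otimes F_l$ and $\Pi(dt,de)=dt\,F(de)$. A function $y:(0,T]\to\mathbb R^K$ is also read as the scalar function $y(t,(l,x))=y_l(t)$.

For a kernel $\psi:[0,T]\times E\to\mathbb R^K$ and a measure $X$, write
$$\psi\star X(t)=\int_{(0,t)\times E}\psi(t-s,e)\,X(ds,de),\qquad \bar\psi_{kl}(t)=\int\psi_k(t,(l,x))\,F_l(dx).$$
Then $\psi\star(y\Pi)=\bar\psi*y$, where $*$ is convolution in time.

Let $\mathbb B$ be the Banach space of bounded left-continuous functions $(0,T]\to\mathbb R^K$ with the supremum norm. We write $\|\cdot\|_{(\eta)}$ for the $\eta$-Hölder norm, supremum included.

### 2.2. Estimation procedure and assumptions

The parameter set $\Theta\subset\mathbb R^d$ is compact. Under $\mathbb P_\theta$, the point measures $N^1,\dots,N^n$ are independent, and $N^i$ has compensator $(\mu_\theta+\varphi_\theta\star N^i)\Pi$. Their sum $N^{(n)}$ has intensity
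$$\lambda^{(n)}(\theta)=n\mu_\theta+\varphi_\theta\star N^{(n)}.$$

**Assumption 1.** The map $\theta\mapsto\mu_\theta\in\mathbb B$ is continuous, and all coordinates of $\mu_\theta$ are at least $\mu_{\min}>0$. The kernels are measurable and non-negative. For some $\eta\in(0,1]$ and some $G\in L^2(F)$ with $G\ge1$, the map $(t,\theta)\mapsto\varphi_\theta(t,e)$ has $\eta$-Hölder norm at most $G(e)$.

Since $\bar\varphi_\theta$ is bounded, $R_\theta=\sum_{j\ge1}\bar\varphi_\theta^{*j}$ converges uniformly on $[0,T]$. The cluster construction therefore gives a non-explosive process, with no stability condition. Its mean intensity is $nh_\theta$, where $h_\theta=\mu_\theta+R_\theta*\mu_\theta$ is the unique bounded solution of $h_\theta=\mu_\theta+\bar\varphi_\theta*h_\theta$.

Fix the true parameter $\theta_0\in\Theta$, write $h=h_{\theta_0}$, and define
$$\langle y,y'\rangle=\int\frac{yy'}{h}\,d\Pi,\qquad \|y\|^2=\langle y,y\rangle,\qquad D(\theta)=\mu_\theta+\bar\varphi_\theta*h-h\in\mathbb B.$$
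The parameters with the true mean intensity form the compact set
$$\Theta_*=\{\theta\in\Theta:D(\theta)=0\}=\{\theta\in\Theta:h_\theta=h\}.$$
The information matrix of [14] is $I(\theta_0)=(\langle\partial_iD(\theta_0),\partial_jD(\theta_0)\rangle)_{ij}$.

The first $p$ coordinates of $\theta$ are the tested adjacency coefficients. The null set $\Theta_0\ne\emptyset$ is the subset of $\Theta$ on which they vanish. For $A\in\{\Theta_0,\Theta\}$, let
$$H(A)=\{(\theta,v)\in A\times\mathbb B:\ (\theta_i,c_iD(\theta_i))\to(\theta,v)\text{ for some }\theta_i\in A,\ c_i\to\infty\}.$$
This set is closed, is a cone in $v$, and projects onto $A\cap\Theta_*$.

**Assumption 2.**

(i) There are Hölder maps $v_1,\dots,v_J:\Theta\to\mathbb B$, a map $g:\Theta\to\mathbb R^J$ and a constant $C_0$ such that
$$D(\theta)=\sum_{j=1}^Jg_j(\theta)v_j(\theta),\qquad |g(\theta)|\le C_0\|D(\theta)\|.$$

(ii) For $A\in\{\Theta_0,\Theta\}$, each point of $H(A)$ is the limit of $(\theta_n,\sqrt nD(\theta_n))$ for some sequence $\theta_n\in A$.

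The next lemma is proved in the Appendix.

**Lemma 1.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

*(a) Regular case: $\Theta$ is convex, $D$ is $C^2$, $\Theta_*=\{\theta_0\}$ and $I(\theta_0)$ is non-singular. Moreover, for $A\in\{\Theta_0,\Theta\}$, the sets $\sqrt n(A-\theta_0)$ converge to a cone $T_A$ in the Painlevé–Kuratowski sense. In this case $H(A)=\{\theta_0\}\times\partial D(\theta_0)T_A$.*

*(b) Analytic case: $\Theta$ is semianalytic, and $\theta\mapsto(\mu_\theta,\bar\varphi_\theta)$ is real-analytic near $\Theta$ for the supremum norm. Here $\theta_0\in\Theta$ is arbitrary.*

**Remark 1.** Case (a) is the setting of the proofs in [14]. There, Assumption 5 is used through the property $\Theta_*=\{\theta_0\}$, and smoothness is used jointly in time and parameter. Case (b) covers the exponential, Pareto and gamma kernels of [14] and their finite sums, with unknown decays in a compact range and polynomial constraints on $\theta$.

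### 2.3. Likelihood-based inference

The logarithm of the density of the law of $N^{(n)}$ under $\theta$, relative to its law under $\theta_0$, is
$$\ell_n(\theta)=\int\log\frac{\lambda^{(n)}(\theta)}{\lambda^{(n)}(\theta_0)}\,dN^{(n)}-\int\big(\lambda^{(n)}(\theta)-\lambda^{(n)}(\theta_0)\big)\,d\Pi.$$
Let $\hat\theta_n$ maximise $\ell_n$ over $\Theta$, and put
$$\Lambda_n=2\Big(\sup_\Theta\ell_n-\sup_{\Theta_0}\ell_n\Big).$$
Neither depends on $\theta_0$. Probabilities refer to $\mathbb P_{\theta_0}$ unless stated otherwise.

## 3. Main results

### 3.1. Localisation of the MLE

**Proposition 1.** *Under Assumptions 1 and 2, $\sqrt n\|D(\hat\theta_n)\|=O_{\mathbb P}(1)$. In particular, $\operatorname{dist}(\hat\theta_n,\Theta_*)\to0$ in probability.*

### 3.2. Asymptotics of the likelihood ratio

Let $W$ be Gaussian white noise on $(0,T]\times E$ with variance measure $h\Pi$. Define
$$\Psi=\varphi_{\theta_0}+R_{\theta_0}*\varphi_{\theta_0},\qquad \psi_\theta=\varphi_\theta-\varphi_{\theta_0}+(\bar\varphi_\theta-\bar\varphi_{\theta_0})*\Psi,\qquad \xi_\theta=\psi_\theta\star W.$$
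For a predictable process $y$, let $\mathcal S(y)=\int(y/h)\,dW$ be the Itô integral. Put
$$Q(\theta,v)=2\,\mathcal S(v+\xi_\theta)-\|v+\xi_\theta\|^2.$$
The proof shows that $Q$ has a continuous version on $H(\Theta)$, and we use that version.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $\Theta_0\cap\Theta_*\ne\emptyset$, as is the case whenever $\theta_0\in\Theta_0$. Then*
$$\Lambda_n\ \xrightarrow{\ \mathcal L\ }\ \Lambda_\infty=\sup_{H(\Theta)}Q-\sup_{H(\Theta_0)}Q,$$
*and both suprema are almost surely finite.*

*If $(\theta_n,\sqrt nD(\theta_n))\to(\theta,v)$, then $\mathbb Ee^{Q(\theta,v)/2}=1$. Under $\mathbb P_{\theta_n}$, the law of $\Lambda_n$ converges to the law of $\Lambda_\infty$ under $e^{Q(\theta,v)/2}\cdot\mathbb P$.*

In the regular case, $\xi_{\theta_0}=0$. Writing $I=I(\theta_0)$, we get $Q(\theta_0,\partial D(\theta_0)z)=2z^\top Z-z^\top Iz$ with $Z\sim\mathcal N(0,I)$. Completing the square gives
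$$\Lambda_\infty=\operatorname{dist}^2(I^{-1/2}Z,I^{1/2}T_{\Theta_0})-\operatorname{dist}^2(I^{-1/2}Z,I^{1/2}T_\Theta),$$
which is Theorem 1 of [14].

The term $\xi_\theta$ also vanishes on $\Theta_*$ when all its points have the same kernel, for example when only the decay of an absent edge is unidentified. The limit then has the form found in [2, 8, 12].

The new case is the one in which the kernel varies on $\Theta_*$. Then $\mathcal S(\xi_\theta)$ lies in the second Wiener chaos and $\|\xi_\theta\|^2$ is random, as in local-to-unity autoregression [17].

### 3.3. Detectable alternatives

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\theta_0\notin\Theta_0$.*

*(i) If $\Theta_0\cap\Theta_*=\emptyset$, then $\Lambda_n\to\infty$ in probability.*

*(ii) If $\vartheta\in\Theta_0\cap\Theta_*$, the laws of $N^{(n)}$ under $\theta_0$ and $\vartheta$ are mutually contiguous. Hence any test based on $N^{(n)}$ whose power at $\theta_0$ tends to one also has type I error tending to one at $\vartheta$.*

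### 3.4. Partial aggregation

Let $n=mb$. Divide the trajectories into $m$ batches of size $b$, sum within each batch, and add the $m$ log-likelihoods. Let $\Lambda_{m,b}$ be the resulting likelihood ratio statistic. Let $\hat k$ be the number of positive tested coefficients in a maximiser over $\Theta$.

**Theorem 3.** *Let Assumption 1 hold, and let $\Theta$ be convex with non-empty interior. Suppose that $\theta\mapsto(\mu_\theta,\varphi_\theta)$ is affine, and injective when functions equal $\Pi$-a.e. are identified. Let $m\to\infty$, with $b=b_m\ge1$ arbitrary.*

*(i) Suppose that $\theta_0\in\Theta_0$ and that $\Theta$ coincides near $\theta_0$ with $\theta_0+[0,\infty)^p\times\mathbb R^{d-p}$. There are probability weights $(\omega_k^{(b)})_{0\le k\le p}$ such that, for $1\le k\le p$ and $x>0$,*
$$\mathbb P(\hat k=k,\ \Lambda_{m,b}>x)-\omega_k^{(b)}\,\mathbb P(\chi^2_k>x)\to0.$$

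*(ii) If $\theta_0\notin\Theta_0$, then $\Lambda_{m,b}\to\infty$ in probability.*

Susko's conditional test [19] rejects when $\hat k\ge1$ and the statistic exceeds the $(1-a)$-quantile of $\chi^2_{\hat k}$. Applied to $\Lambda_{m,b}$, it has asymptotic rejection probability at most $a$ at the null points in (i), and it is consistent against every alternative. This holds whatever the rank of $I(\theta_0)$.

All these statements are pointwise in $\theta_0$. We do not treat partial aggregation in non-affine models.

## 4. Two bivariate examples

Both examples have $K=2$ and kernel $\beta xe^{-\beta t}\mathsf A_{kl}$, where
$$\mathsf A=\begin{pmatrix}\gamma_1&\alpha\\ \alpha&\gamma_2\end{pmatrix}.$$
The marks are non-negative, with a common law of mean one and variance $\tau^2$. At the true parameter, the baselines are equal, $\alpha=\alpha_0$ and $\gamma_1=\gamma_2=\gamma_0$. Thus $h_1=h_2$, and in this section $h$ denotes their common value.

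Define independent Brownian motions $B,B'$ by
$$(W_1-W_2)(dt,\mathcal X)=\sqrt{2h}\,dB,\qquad \int(x-1)(W_1-W_2)(dt,dx)=\tau\sqrt{2h}\,dB',$$
where $W_l$ is the restriction of $W$ to coordinate $l$. Put
$$U_t=2\beta\int_0^te^{-\beta(1-\gamma_0+\alpha_0)(t-s)}\sqrt{h(s)/h(t)}\;d(B_s+\tau B'_s).$$

The vector $(1,-1)$ is an eigenvector of the true $\mathsf A$, with eigenvalue $\gamma_0-\alpha_0$. Summing the resolvent series along it shows that replacing $(\alpha_0,\gamma_0,\gamma_0)$ by $(\alpha_0-c,\gamma_0+c,\gamma_0+c)$ gives
$$\xi_\theta=c\sqrt{h/2}\,(U,-U).\tag{1}$$

Symmetric and antisymmetric pairs of functions are orthogonal, so $Q$ splits into a symmetric and an antisymmetric part. For $y=\sqrt{h/2}\,(w,-w)$,
$$2\mathcal S(y)-\|y\|^2=2\int_0^Tw\,dB-\int_0^Tw^2\,dt.\tag{2}$$

### 4.1. Testing for momentum

This is the model of [14, Section 4.2], with the mean mark absorbed into $\mathsf A$. Both baselines are $\zeta e^{\kappa t}$, and $(\zeta,\kappa,\beta)$ ranges over a compact box in $(0,\infty)^3$. The coefficients are non-negative, with $s_k:=\alpha+\gamma_k\le\bar s<1$. The null is $\gamma_1=\gamma_2=0$.

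Let $f$ be the multiple of $h^{-1/2}(e^{-\beta\,\cdot}*h)$ with $\int f^2dt=1$ and $f\ge0$. Set
$$Z=\int f\,dB,\qquad S=\int U\,dB-Z\int fU\,dt,\qquad V=\int U^2dt-\Big(\int fU\,dt\Big)^2.$$

**Proposition 2.** *At a null point with $(\zeta,\kappa,\beta)$ interior and $0<\alpha_0<\bar s$, the matrix $I(\theta_0)$ is singular and*
$$\Lambda_\infty=Z^2+\max_{0\le c\le\alpha_0}(2cS-c^2V).$$
*This law has no atom at zero. As $\beta\to\infty$ with the other true values fixed, it converges to $\frac12\chi_1^2+\frac12\chi_2^2$.*

The calibration used in [14] is $\frac14\chi_0^2+\frac12\chi_1^2+\frac14\chi_2^2$, which has an atom at zero. Its $5\%$ critical value, $4.23$, gives an asymptotic rejection probability close to $8\%$ for large $\beta$.

Moreover, an alternative $(\alpha,\gamma,\gamma)$ has the same mean as the null point $(\alpha+\gamma,0,0)$. By Theorem 2, symmetric momentum cannot be detected consistently from the summed process.

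*Proof.* The map $D$ depends only on $(\zeta,\kappa,\beta,s_1,s_2)$, and each $D_k(\theta)$ is an exponential polynomial in $t$. Its Laplace transform is
$$\frac{\zeta}{z-\kappa}\Big(1-\frac{\hat h_0(z)}{\hat h_k(z)}\Big),\qquad \hat h_k(z)=\frac{\zeta(z+\beta)}{(z-\kappa)(z+\beta(1-s_k))},$$
where $\hat h_0$ is the value of $\hat h_k$ at $\theta_0$.

The zero, the positive pole and the negative pole of $\hat h_0$ are distinct. Hence $D(\theta)=0$ exactly when all five reduced parameters take their true values. Expanding the differential of $\log\hat h_k$ in partial fractions shows that the differential of $D$ in these five parameters is injective. Let $\mathcal V$ be its range.

It follows that $I(\theta_0)$ has rank five while $d=6$, and that $\Theta_*$ is the segment $(\alpha,\gamma_1,\gamma_2)=(\alpha_0-c,c,c)$, $0\le c\le\alpha_0$. Injectivity gives $H(\Theta)\subset\Theta_*\times\mathcal V$. Equality holds because the points with $0<c<\alpha_0$ are interior to $\Theta$ and $H(\Theta)$ is closed.

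Likewise $H(\Theta_0)=\{\theta_0\}\times\mathcal V_0$, where $\mathcal V_0$ is the image of the directions with $ds_1=ds_2$. The space $\mathcal V_0$ consists of symmetric pairs, and $\mathcal V=\mathcal V_0\oplus\mathbb R\sqrt h(f,-f)$. The symmetric parts cancel in Theorem 1. By (1) and (2),
$$\Lambda_\infty=\max_{a\in\mathbb R,\ 0\le c\le\alpha_0}\Big\{2\int(af+cU)\,dB-\int(af+cU)^2dt\Big\}.$$
Maximising in $a$ gives the formula. In particular $\Lambda_\infty\ge Z^2>0$ almost surely.

Now let $\beta\to\infty$. Since $\zeta\le h\le\zeta e^{\kappa T}/(1-\alpha_0)$, we have
$$|\operatorname{Cov}(U_s,U_t)|\le C\beta e^{-\beta|t-s|},\qquad \mathbb E\int U^2dt\ge\beta/C.$$
Hence $\int fU\,dt=O_{\mathbb P}(1)$ and, $U$ being Gaussian, $\operatorname{Var}\int U^2dt=O(\beta)$. So $V/\mathbb E\int U^2dt\to1$ in probability. The martingale central limit theorem gives $(Z,S/\sqrt V)\to(Z,Z')\sim\mathcal N(0,\mathrm{Id})$. Since $\alpha_0\sqrt V\to\infty$, the limit of $\Lambda_\infty$ is $Z^2+(Z'_+)^2$. ∎

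### 4.2. Testing one coefficient with an unknown trend

Take unit marks, known $\beta$, and $\gamma_1=\gamma_2=\gamma$, with $\alpha,\gamma\ge0$ and $\alpha+\gamma\le3/4$. The baselines are $1+\varpi(t)$ and $1-\varpi(t)$. The unknown trend $\varpi$ is constant on each of $q$ equal subintervals of $(0,T]$, and $|\varpi|\le1/2$.

We test $\alpha=0$ at the true point $\varpi=0$, $\gamma_0=1/2$, $\alpha_0=0$. The model is affine and identifiable.

**Proposition 3.** *As $q\to\infty$, the null limit $\Lambda_\infty$ converges in probability to $\beta T$.*

Given any critical value $x$, choose $\beta T>x$ and then $q$ large. The asymptotic type I error is then arbitrarily close to one, although $p=1$. The mechanism resembles Nickell's bias in dynamic panels [16]. Theorem 3 applies to this model and restores the level.

*Proof.* Here $D=(\varpi,-\varpi)+(\alpha+\gamma-\frac12)(\beta e^{-\beta\,\cdot}*h)(1,1)$. Thus $\Theta_*$ is the segment $\varpi=0$, $\alpha=c$, $\gamma=\frac12-c$, with $0\le c\le\frac12$. If $\mathcal V$ is the linear span of $D(\Theta)$, then $H(\Theta)=\Theta_*\times\mathcal V$ and $H(\Theta_0)=\{\theta_0\}\times\mathcal V$.

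Let $f_j$ be the restriction of $h^{-1/2}$ to the $j$th subinterval, normalised in $L^2(dt)$. Let $P_q$ be the orthogonal projection onto the span of the $f_j$. By (1) and (2),
$$\Lambda_\infty=\max_{0\le c\le1/2}(2cS_q-c^2V_q),$$
where
$$S_q=\sum_j\int f_jU\,dt\int f_j\,dB-\int U\,dB,\qquad V_q=\int(U-P_qU)^2dt.$$
Since $P_q$ tends strongly to the identity, $V_q\to0$.

Write $U_t=\int k(t,s)\,dB_s$, with $k(t,s)=0$ for $s\ge t$. Let $\mathcal I_2$ denote the double Wiener–Itô integral. The product formula gives
$$S_q=\mathcal I_2(P_qk-k)+\sum_j\iint f_j(t)k(t,s)f_j(s)\,ds\,dt,$$
with $P_q$ acting on the variable $t$. The first term tends to zero in $L^2$. Since $k(t,s)\to2\beta$ uniformly as $s\uparrow t$, each summand in the second is $(1+o(1))\beta T/q$, uniformly in $j$. Hence $S_q\to\beta T$, and the result follows. ∎

## 5. Preparation for the proofs

We use the filtration generated by all the trajectories. Define
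$$\rho_n=\frac{\lambda^{(n)}(\theta_0)}n,\qquad W_n=\frac{N^{(n)}-n\rho_n\Pi}{\sqrt n},\qquad Y_n=\sqrt n(\rho_n-h).$$
Then $\rho_n\ge\mu_{\min}$ and $\mathbb E\rho_n=h$. Define $\xi_{n,\theta}$, $\mathcal S_n$ and $Q_n$ as in Section 3.2, with $W_n$ in place of $W$. Integrals against $W_n$ are pathwise.

**Lemma 2.** *Let $\Gamma$ be a compact Euclidean set and let $0<\eta''<\eta'\le1$. Let $f_n(z;t,e)$, $z\in\Gamma$, be predictable real functions with*
$$\|f_n(\cdot\,;t,e)\|_{(\eta')}\le B_n(t)G(e),$$
*where $B_n$ is predictable and $\sup_tB_n(t)=O_{\mathbb P}(1)$. Then*
$$\sup_{t\le T}\Big\|\int_{(0,t]\times E}f_n(\cdot\,;s,e)\,W_n(ds,de)\Big\|_{(\eta'')}=O_{\mathbb P}(1).$$

*Proof.* McShane's extension formula, taken over a countable dense subset of $\Gamma$, preserves predictability. We may therefore assume that $\Gamma$ is a cube.

Fix $L$, and let $M_t(z)$ be the integral after multiplying the integrand by the predictable indicator
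$$\mathbf 1\Big\{B_n(s)\le L,\ \int_0^s|\rho_n(u)|_1du\le L,\ G(e)\le\sqrt n\Big\}.$$
For $k\ge2$ and predictable $f$, the Burkholder–Rosenthal inequality for compensated point measures [15] reads
$$\mathbb E\sup_t\Big|\int_{(0,t]\times E}f\,dW_n\Big|^k\le C_k\,\mathbb E\Big(\int f^2\rho_n\,d\Pi\Big)^{k/2}+C_k\,n^{1-k/2}\,\mathbb E\int|f|^k\rho_n\,d\Pi.$$
On $\{G\le\sqrt n\}$ we have $n^{1-k/2}G^k\le G^2$. Thus, uniformly in $n$,
$$\mathbb E\sup_t|M_t(z)|^k\le C_{k,L},\qquad \mathbb E\sup_t|M_t(z)-M_t(z')|^k\le C_{k,L}|z-z'|^{k\eta'}.$$
For $k$ large, Kolmogorov's criterion bounds $\mathbb E\sup_t\|M_t\|_{(\eta'')}$ uniformly in $n$.

It remains to remove the indicator. Its first two conditions hold at all times with probability arbitrarily close to one when $L$ is large. Put $\varepsilon_n=\int G^2\mathbf 1\{G>\sqrt n\}\,dF$, which tends to zero. The expected number of events with $G>\sqrt n$ is $O(\varepsilon_n)$. When there is no such event, the omitted part of the integral is its compensator, whose Hölder norm is $O(L^2\varepsilon_n)$. ∎

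The next decomposition uses the resolvent argument of [10] and [14].

**Lemma 3.** *Under Assumption 1,*
$$\lambda^{(n)}(\theta)=n\rho_n+nD(\theta)+\sqrt n\,\xi_{n,\theta}.\tag{3}$$
*Moreover, $\sup_t|Y_n(t)|$ and $\sup_t\|\theta\mapsto\xi_{n,\theta}(t)\|_{(\eta/2)}$ are $O_{\mathbb P}(1)$.*

*Proof.* We have $N^{(n)}=nh\Pi+\sqrt n(W_n+Y_n\Pi)$. Substituting in the intensity at $\theta_0$ gives $Y_n=\varphi_{\theta_0}\star W_n+\bar\varphi_{\theta_0}*Y_n$. Solving this equation and using Fubini's theorem gives $Y_n=\Psi\star W_n$. Substituting in the intensity at $\theta$ then gives (3).

Both $\Psi(\cdot,e)$ and $(t,\theta)\mapsto\psi_\theta(t,e)$ have $\eta$-Hölder norm at most $CG(e)$. Indeed, convolution with a bounded function preserves Hölder continuity on $[0,T]$.

Apply Lemma 2 to the coordinates of $\psi_\theta((u-s)_+,e)$, with parameter $z=(u,\theta)$. Taking $u=t$ and integrating over $(0,t)$ gives the bound on $\xi_{n,\theta}$. The same argument with $\Psi$ bounds $Y_n$. ∎

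## 6. Proof of the localisation of the MLE

Write $\delta_n(\theta)=\sqrt n\|D(\theta)\|$.

**Lemma 4.** *Let Assumptions 1 and 2(i) hold.*

*(i) For every $\varepsilon>0$ there are $c,C>0$ such that, for large $n$, with probability at least $1-\varepsilon$,*
$$\ell_n(\theta)\le C-c\,\delta_n(\theta)^2\quad\text{for all }\theta\in\Theta.$$

*(ii) For every $L$,*
$$\sup_{\delta_n(\theta)\le L}\big|2\ell_n(\theta)-Q_n(\theta,\sqrt nD(\theta))\big|=o_{\mathbb P}(1).$$

*Proof.* All stochastic bounds in this proof are uniform in $\theta$. Put
$$u=\sqrt nD(\theta)+\xi_{n,\theta},\qquad r=\frac{u}{\sqrt n\rho_n}>-1,\qquad \delta=\delta_n(\theta).$$
By (3),
$$\ell_n(\theta)=\int\frac u{\rho_n}\,dW_n-\int\big(r-\log(1+r)\big)\,dN^{(n)}.\tag{4}$$

Set $v_0(\theta)=\xi_{n,\theta}$. By Assumption 2(i), $u=\sum_{j=0}^Jw_jv_j(\theta)$ with deterministic coefficients satisfying $|w|\le1+C_0\delta$. By Lemma 3, Lemma 2 applies to the integrands
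$$\frac{v_j(\theta)}h,\qquad \frac{v_j(\theta)Y_n}{\rho_nh},\qquad \frac{v_i(\theta)v_j(\theta)}{\rho_n^2}.$$
Their Hölder norms in $\theta$ are predictable, being countable suprema. Since $1/\rho_n=1/h-Y_n/(\sqrt n\rho_nh)$, we obtain
$$\|u\|_\infty+|\mathcal S_n(u)|=O_{\mathbb P}(1)(1+\delta),\tag{5}$$
$$\int\frac u{\rho_n}\,dW_n=\mathcal S_n(u)+O_{\mathbb P}(n^{-1/2})(1+\delta),\tag{6}$$
$$\int r^2dN^{(n)}=\int\frac{u^2}{\rho_n}\,d\Pi+\frac1{\sqrt n}\int\frac{u^2}{\rho_n^2}\,dW_n=\|u\|^2+O_{\mathbb P}(n^{-1/2})(1+\delta)^2.\tag{7}$$

On $\{\delta\le L\}$, (5) gives $\|r\|_\infty=O_{\mathbb P}(n^{-1/2})$. Inserting $r-\log(1+r)=\frac12r^2(1+O(|r|))$ in (4) proves (ii).

On all of $\Theta$ we have $\delta=O(\sqrt n)$, so $\|r\|_\infty=O_{\mathbb P}(1)$. Also
$$r-\log(1+r)=\int_0^r\frac{s\,ds}{1+s}\ge\frac{r^2}{2(1+\|r\|_\infty)},\qquad \|u\|^2\ge\frac{\delta^2}2-\|\xi_{n,\theta}\|^2.$$
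By (4)–(7), there is a constant $C'$ such that, for large $n$, with probability at least $1-\varepsilon$,
$$\ell_n(\theta)\le C'(1+\delta)-\frac{\delta^2/4-C'}{2(1+C')}\quad\text{for all }\theta.$$
This implies (i). ∎

Since $\ell_n(\hat\theta_n)\ge\ell_n(\theta_0)=0$, Lemma 4(i) gives the first assertion of Proposition 1. The second follows from the continuity of $D$ and the compactness of $\Theta$.

## 7. Proof of the weak convergence of the likelihood ratio

### 7.1. Technical results

For $L>0$, let $\mathcal K_L\subset\Theta\times\mathbb B$ be the image of $\Theta\times\{|w|\le C_0L\}$ under the continuous map
$$\pi(\theta,w)=\Big(\theta,\sum_{j=1}^Jw_jv_j(\theta)\Big).$$
This set is compact. By Assumption 2(i), it contains $(\theta,\sqrt nD(\theta))$ whenever $\delta_n(\theta)\le L$. Extracting a convergent subsequence of $c_ig(\theta_i)$ shows that it also contains every $(\theta,v)\in H(\Theta)$ with $\|v\|\le L$.

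**Lemma 5.** *The process $Q$ has a continuous version on $\mathcal K_L$, and $Q_n\to Q$ in law in $C(\mathcal K_L)$.*

*Proof.* *Tightness.* By Lemmas 2 and 3, some Hölder norm of $Q_n\circ\pi$ is $O_{\mathbb P}(1)$. So $Q_n\circ\pi$ is tight. Since $\pi$ is a continuous surjection between compact spaces, $Q_n$ is continuous, and composition with $\pi$ embeds $C(\mathcal K_L)$ isometrically as a closed subspace. Hence $Q_n$ is tight.

*Finite-dimensional laws.* By linearity of the intensity, $W_n$ is $n^{-1/2}$ times a sum of $n$ i.i.d. compensated point measures. The classical central limit theorem gives $W_n(f)\to W(f)$, jointly for finitely many bounded deterministic $f$.

For a deterministic $\mathbb R^K$-valued kernel $k(t,s,e)$ supported on $\{s<t\}$, put $y_n^k(t)=\int k(t,s,e)\,W_n(ds,de)$. Since $\mathbb E\rho_n=h$,
$$\mathbb E\|y_n^k\|^2=\int\|k(\cdot,s,e)\|^2h(s,e)\,\Pi(ds,de)=:|||k|||^2.\tag{8}$$
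If $y_n^k$ is predictable, inserting $\mathbf 1\{\rho_n\le2h\}$ in the outer integral gives
$$\mathbb P\big(|\mathcal S_n(y_n^k)|>\varepsilon\big)\le2\varepsilon^{-2}|||k|||^2+\mathbb P(\sup\rho_n/h>2).\tag{9}$$
The last probability tends to zero by Lemma 3. Both bounds also hold for $W$, without that last term.

Call a kernel simple if it is a finite sum $\sum_ia_i(t)f_i(s,e)$, where $a_i\in\mathbb B$ vanishes for $t\le t_i$, and $f_i$ is bounded and vanishes for $s>t_i$. Simple kernels are dense for $|||\cdot|||$ among kernels supported on $\{s<t\}$. For a simple kernel,
$$y_n^k=\sum_ia_iW_n(f_i),\qquad \mathcal S_n(y_n^k)=\sum_iW_n(a_i/h)\,W_n(f_i).$$
Thus $2\mathcal S_n(v+y_n^k)-\|v+y_n^k\|^2$ is a fixed polynomial in finitely many variables $W_n(f)$. It converges in law to the same expression in $W$, jointly over finitely many pairs $(k,v)$.

Approximate $\psi_\theta(t-s,e)\mathbf 1\{s<t\}$ by simple kernels. Bounds (8) and (9) and the approximation theorem [3, Theorem 3.2] give convergence of the finite-dimensional laws of $Q_n$ to those of $Q$. With tightness, this proves both assertions. ∎

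### 7.2. Proof of Theorem 1

For $A\in\{\Theta_0,\Theta\}$, consider the non-empty compact subsets of $\mathcal K_L$
$$H_{n,L}(A)=\{(\theta,\sqrt nD(\theta)):\theta\in A,\ \delta_n(\theta)\le L\},\qquad H_L(A)=\{(\theta,v)\in H(A):\|v\|\le L\}.$$

Every cluster point of a sequence drawn from the sets $H_{n,L}(A)$ lies in $H_L(A)$. Conversely, by Assumption 2(ii), each point of $H_L(A)$ with $\|v\|<L$ is the limit of such a sequence. These points are dense in $H_L(A)$, because $H(A)$ is a cone in $v$. By compactness of $\mathcal K_L$, it follows that $H_{n,L}(A)\to H_L(A)$ in Hausdorff distance.

Lemmas 4(ii) and 5 and the extended continuous mapping theorem now give, jointly in the two choices of $A$,
$$\sup_{\theta\in A,\ \delta_n(\theta)\le L}2\ell_n(\theta)\ \xrightarrow{\ \mathcal L\ }\ \max_{H_L(A)}Q.\tag{10}$$
As $L\to\infty$, the right side increases to $\sup_{H(A)}Q$. This supremum is almost surely finite, because the bound in Lemma 4(i) does not depend on $L$.

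Choose $\vartheta\in\Theta_0\cap\Theta_*$. Lemmas 4(ii) and 5 give $\ell_n(\vartheta)=O_{\mathbb P}(1)$. By Lemma 4(i),
$$\lim_{L\to\infty}\limsup_n\ \mathbb P\Big(\sup_{\delta_n(\theta)>L}\ell_n(\theta)\ge\ell_n(\vartheta)\Big)=0.$$
We may therefore remove the restriction $\delta_n\le L$ from (10), again by [3, Theorem 3.2]. Subtracting the two limits proves the first assertion.

Now let $(\theta_n,\sqrt nD(\theta_n))\to(\theta,v)$. Including the evaluation of $Q_n$ at this sequence in (10) gives
$$(\Lambda_n,\ell_n(\theta_n))\ \xrightarrow{\ \mathcal L\ }\ \big(\Lambda_\infty,\tfrac12Q(\theta,v)\big).\tag{11}$$

The variable $e^{Q(\theta,v)/2}$ is the stochastic exponential of $\mathcal S(y)$, where $y=v+\xi_\theta$. The process $y$ is Gaussian with bounded mean and variance, so $\sup_t\mathbb Ee^{c|y(t)|^2}<\infty$ for some $c>0$. By Jensen's inequality, Novikov's condition holds on every sufficiently short interval. Hence $\mathbb Ee^{Q(\theta,v)/2}=1$. Le Cam's first and third lemmas [20, Lemma 6.4 and Theorem 6.6], applied to (11), give the second assertion. ∎

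### 7.3. Proof of Theorem 2

In case (i), compactness gives $\inf_{\Theta_0}\|D\|>0$. Lemma 4(i) then yields $\Lambda_n\ge-2\sup_{\Theta_0}\ell_n\to\infty$.

In case (ii), apply (11) with $\theta_n=\vartheta$ and $v=0$. The likelihood ratio converges in law to a strictly positive variable of mean one. Le Cam's first lemma gives mutual contiguity. Applying it to the acceptance probabilities proves the claim about tests. ∎

## 8. Proof of Theorem 3

*Step 1: uniform integrability.* For one batch, write the intensity at $\theta$ as $b\rho_b+(\theta-\theta_0)^\top z_b$. Here $z_b$ is a sum of $b$ independent copies of $z_1=\partial_\theta\mu+\partial_\theta\varphi\star N^1$. In this step, norms and uniform integrability refer to the finite measure $\mathbb P\otimes\Pi$.

The kernel $\psi_\theta$ is affine in $\theta$ and bounded by $CG$ on a set with non-empty interior. So $|\partial_\theta\psi|\le C'G$, and $z_1-\mathbb Ez_1=\partial_\theta\psi\star W_1$ is square integrable.

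For $y\in\mathbb R^d\setminus\{0\}$, put $w_{b,y}=y^\top z_b/\sqrt b$. Then
$$\|w_{b,y}\|_2^2=b\|y^\top\mathbb Ez_1\|_2^2+\|y^\top(z_1-\mathbb Ez_1)\|_2^2\ge\|w_{1,y}\|_2^2\ge c|y|^2.\tag{12}$$
To justify the last bound, suppose that $y^\top z_1=0$ a.e. The event of no jump has positive probability, so $y^\top\partial_\theta\mu=0$ a.e. On the event of exactly one jump, its time and type have a positive density with respect to $\Pi$. So $y^\top\partial_\theta\varphi=0$ a.e. as well, which contradicts injectivity.

We claim that the family $w_{b,y}^2/\|w_{b,y}\|_2^2$ is uniformly integrable. By (12), the mean of $w_{b,y}/\|w_{b,y}\|_2$ lies in the unit ball of a fixed finite-dimensional subspace of $L^2$. Its centred part is a normalised sum of i.i.d. copies of an element of the unit ball of another such subspace. It therefore suffices to treat one centred basis element. Split that element into a bounded centred part and a part with small $L^2$ norm. Normalised sums of the first have bounded fourth moments, and those of the second remain small in $L^2$. This proves the claim.

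Let $I_b=\mathbb E\int z_bz_b^\top/(b\rho_b)\,d\Pi$ be the Fisher information of one batch. Since $\mathbb E\rho_b=h$, the set $\{\rho_b>L\}$ has measure $O(1/L)$, uniformly in $b$. By the claim, for a fixed large $L$,
$$y^\top I_by\ge\frac{\|w_{b,y}\|_2^2}{2L}.$$
Consequently, the eigenvalues of $I_b$ are bounded away from zero. Moreover, with $\tilde z=I_b^{-1/2}z_b/\sqrt b$, the variables $|\tilde z|^2$ are uniformly integrable in $b$.

*Step 2: quadratic expansion.* Index the batches by $j$. Write $N^{[j]}$ and $b\rho^{[j]}$ for their point measures and intensities, and set
$$\sigma^j=\frac{\tilde z^{[j]}}{\sqrt n\,\rho^{[j]}},\qquad S=\sum_j\int\sigma^j\,\big(dN^{[j]}-b\rho^{[j]}d\Pi\big).$$
The predictable variation of $S$ is an average of $m$ i.i.d. matrices with mean $\mathrm{Id}$, uniformly integrable in $b$. It therefore tends to $\mathrm{Id}$ in probability. The expected Lindeberg sum at level $\varepsilon$ is at most
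$$\mu_{\min}^{-1}\,\mathbb E\int|\tilde z|^2\,\mathbf 1\{|\tilde z|>\varepsilon\mu_{\min}\sqrt n\}\,d\Pi\to0.$$

Under these two conditions, Rebolledo's theorem [1, Theorem II.5.1] gives $S\to\mathcal N(0,\mathrm{Id})$ in law and $\sum_j\int\sigma^j\sigma^{j\top}dN^{[j]}\to\mathrm{Id}$ in probability. The Lindeberg bound also shows that the largest value of $|\sigma^j|$ at a jump is $o_{\mathbb P}(1)$.

In the coordinate $v=(mI_b)^{1/2}(\theta-\theta_0)$, the log-likelihood ratio is the concave function
$$\tilde\ell(v)=v^\top S-\sum_j\int\big(v^\top\sigma^j-\log(1+v^\top\sigma^j)\big)\,dN^{[j]},$$
extended by $-\infty$ where a logarithm is undefined. Uniformly on bounded sets,
$$\tilde\ell(v)=v^\top S-\tfrac12|v|^2+o_{\mathbb P}(1),\qquad \nabla\tilde\ell(v)=S-v+o_{\mathbb P}(1).\tag{13}$$

For large $L$ and then large $m$, with probability close to one, $\tilde\ell\le-L^2/4$ on the sphere $|v|=L$. By concavity and $\tilde\ell(0)=0$, the same bound holds outside the sphere. If $\theta_0\notin\Theta_0$, the rescaled null set escapes to infinity. This proves (ii).

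*Step 3: the null law.* Under the hypotheses of (i), both maximisers are $O_{\mathbb P}(1)$. On bounded sets, the rescaled parameter sets eventually coincide with
$$\mathcal C=I_b^{1/2}\big([0,\infty)^p\times\mathbb R^{d-p}\big),\qquad \mathcal C_0=I_b^{1/2}\big(\{0\}^p\times\mathbb R^{d-p}\big).$$

Let $\hat v$ be the maximiser over the larger set, and put $S'=\hat v+\nabla\tilde\ell(\hat v)$. By (13), $S'=S+o_{\mathbb P}(1)$. With probability tending to one, the first-order condition says exactly that $\hat v=P_{\mathcal C}S'$, where $P_{\mathcal C}$ is Euclidean projection. Again by (13),
$$\Lambda_{m,b}=|P_{\mathcal C}S'|^2-|P_{\mathcal C_0}S'|^2+o_{\mathbb P}(1).$$

The points projecting into the relative interior of a given face of $\mathcal C$ form a convex set. On that set, the displayed difference is a convex quadratic form, so its sublevel sets are convex too. Weak convergence to a standard Gaussian vector is uniform over convex sets [18]. We may thus replace $S'$ by a standard Gaussian vector in the probabilities of these events, although $\mathcal C$ varies with $b$.

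For a standard Gaussian vector, conditionally on projecting into the relative interior of a face of dimension $d-p+k$, the difference has law $\chi_k^2$ [11]. Let $\omega_k^{(b)}$ be the total probability of these faces. They correspond to $\hat k=k$. The continuity of the $\chi_k^2$ law absorbs the $o_{\mathbb P}(1)$ term, which proves (i). ∎

## Appendix. Proof of Lemma 1

**Case (a).** Take $g(\theta)=\theta-\theta_0$ and $v_j(\theta)=\int_0^1\partial_jD(\theta_0+s(\theta-\theta_0))\,ds$. The bound $|g|\le C_0\|D\|$ holds near $\theta_0$ by non-singularity, and elsewhere by compactness.

If $c_iD(\theta_i)$ converges, then $c_i(\theta_i-\theta_0)$ is bounded and its cluster points lie in $T_A$. Conversely, each point of $T_A$ is a limit of $\sqrt n(\theta_n-\theta_0)$ with $\theta_n\in A$. This gives Assumption 2(ii) and the formula for $H(A)$.

**Case (b).** The use of analytic and semialgebraic geometry for singular likelihoods is due to Watanabe [21] and Drton [7], among others. We use two classical tools: Grauert–Hironaka division, here with coefficients in $\mathbb B$, and curve selection.

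*Factorisation.* Work near a point of $\Theta$, translated to the origin. In the ring of convergent real power series, let $\mathfrak a$ be the ideal generated by the germs $\langle D(\cdot),y\rangle$, $y\in\mathbb B$. If $\mathfrak a=0$, then $D$ vanishes locally and we take $g=0$.

Otherwise, fix positive, rationally independent weights $\omega_1,\dots,\omega_d$, and order the monomials $\theta^\nu$ by $\omega\cdot\nu$. Let $\mathcal N$ be the set of lowest exponents of the non-zero elements of $\mathfrak a$. By Dickson's lemma, $\mathcal N=\bigcup_{j\le J}(\nu_j+\mathbb N^d)$ for finitely many $\nu_j$. Choose $g_j\in\mathfrak a$ with lowest term $\theta^{\nu_j}$, and partition $\mathcal N$ into sets $\mathcal N_j\subset\nu_j+\mathbb N^d$.

Consider the Banach space of $\mathbb B$-valued series with finite norm
$$\Big\|\sum_\nu c_\nu\theta^\nu\Big\|_\varepsilon=\sum_\nu\|c_\nu\|_\infty\,\varepsilon^{\omega\cdot\nu}.$$
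Sorting monomials according to the partition writes each series as $f=\sum_j\theta^{\nu_j}P_jf+P_0f$. Here $P_0f$ has no exponent in $\mathcal N$, and $\sum_j\varepsilon^{\omega\cdot\nu_j}\|P_jf\|_\varepsilon\le\|f\|_\varepsilon$.

The operator $\mathcal Tf=\sum_j(g_j-\theta^{\nu_j})P_jf$ has norm at most $\max_j\varepsilon^{-\omega\cdot\nu_j}\|g_j-\theta^{\nu_j}\|_\varepsilon$, which tends to zero with $\varepsilon$. For small $\varepsilon$ we may therefore put $f=(\mathrm{Id}+\mathcal T)^{-1}D$ and $v_j=P_jf$. This gives
$$D=\sum_jg_jv_j+P_0f.$$

For every $y$, the series $\langle P_0f,y\rangle$ belongs to $\mathfrak a$ and has no exponent in $\mathcal N$. It is therefore zero, and so $P_0f=0$. The $v_j$ are analytic, hence locally Lipschitz. Each $g_j$ is a finite combination of germs $\langle D,y\rangle$ with analytic coefficients, so $|g|\le C\|D\|$ locally.

Cover $\Theta$ by finitely many such neighbourhoods, with factorisations $(g^i,v^i)$. Choose smooth functions $\chi_i$ supported in them, with $\sum_i\chi_i^2=1$ on $\Theta$. Then $D=\sum_{i,j}(\chi_ig_j^i)(\chi_iv_j^i)$, which is Assumption 2(i).

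*Convergence along the full sequence.* Let $(\theta_i,c_iD(\theta_i))\to(\vartheta,v)$, with $\theta_i\in A$ and $c_i\to\infty$. Use the analytic factorisation near $\vartheta$. The vectors $c_ig(\theta_i)$ are bounded. Along a subsequence they converge to some $w$, and $v=\sum_jw_jv_j(\vartheta)$.

Thus $(\vartheta,0,w)$ lies in the closure of
$$\mathcal Z=\{(\theta,s,u):\theta\in A\text{ near }\vartheta,\ s>0,\ g(\theta)=su\},$$
a set that is semianalytic near that point. The curve selection lemma [13] states that a point in the closure of a semianalytic set is the endpoint of a continuous arc otherwise contained in the set. Let $(\theta(t),s(t),u(t))$, $0\le t\le1$, be such an arc in $\mathcal Z$ starting at $(\vartheta,0,w)$.

For large $n$, the intermediate value theorem gives $t_n$ with $s(t_n)=n^{-1/2}$. Since $s>0$ on $(0,1]$, we have $t_n\to0$. With $\theta_n=\theta(t_n)\to\vartheta$,
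$$\sqrt nD(\theta_n)=\sum_ju_j(t_n)v_j(\theta_n)\to v.$$
This is Assumption 2(ii). ∎
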